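\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Exact level compressibility in the band tail of critical power-law random matrices at large bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian critical power-law banded random matrices of the unitary class, with the standard periodic variance profile, at energies within $O(1/W)$ of the band edge. The bandwidth $W$ tends to infinity. The matrix size is subject only to $N/W^{3/2}\to\infty$, so the thermodynamic limit may be taken first. In this energy range the effective coupling runs over the whole critical line. We find the limiting density of states in closed form and prove that the number of levels in a smooth window has Gaussian fluctuations. The compressibility is $\chi=\Li_{-1/2}(-z)/\Li_{1/2}(-z)$, where $z$ is an explicit function of the energy. Its strong coupling expansion converges and reproduces the two known virial coefficients. We do not treat a fixed bandwidth, windows of the order of the level spacing, or the non-linear sigma model itself.
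\end{abstract}

\section{Introduction}

At an Anderson transition the variance of the number of levels in an energy window is expected to be proportional to the mean. The coefficient $\chi$, called the level compressibility, lies between the Wigner--Dyson value $0$ and the Poisson value $1$. Power-law banded random matrices \cite{MFD} and the corresponding non-linear $\sigma$-model have a whole line of such critical points. For the $\sigma$-model with the action $\sum_{j\ne k}g_{jk}\,\mathrm{Str}\,Q_jQ_k$ this line is parametrized by a number $B$:
\begin{equation}\label{sigma}
8g_{jk}=B^2\,\frac{\pi^2}{N^2\sin^2(\pi(j-k)/N)} .
\end{equation}

The two ends of the line are accessible to perturbation theory. Weak coupling corresponds to $B\gg1$ \cite{MFD,ME}. At strong coupling, $B\ll1$, one uses the virial expansion \cite{YK,YO}. Ossipov \cite{O} extended this expansion to the $\sigma$-model. He argued that it agrees in every order with the one for almost diagonal random matrices, and obtained in the lowest order
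\begin{equation}\label{oss}
R_2(s)=\delta(s)+1-e^{-s^2/B^2},\qquad d_q=B\,\frac{\Gamma(q-1/2)}{\Gamma(q)} .
\end{equation}
The natural problem is to find the functions whose expansions begin in this way.

The Gaussian in Eq.~\eqref{oss} suggests an answer, because it is the exchange hole of a dilute ideal Fermi gas. Such a gas describes the eigenvalues of the solvable ensemble of Moshe, Neuberger and Shapiro (MNS) \cite{MNS,J,LW}, which is a power-law matrix with randomly placed, strongly correlated sites. Kravtsov and Muttalib \cite{KM} related the two ensembles at weak coupling. At strong coupling Kravtsov, Yevtushenko and Cuevas \cite{KYC} found that their compressibilities differ in the second order, if the ensembles are compared at equal bandwidths. As we explain in Section~\ref{sec_virial}, the difference disappears if they are compared at equal $B$.

In this paper we prove the Fermi gas formula for $\chi$ at every value of $B$, for the usual matrices with equidistant sites, in the band tail and in the limit of large bandwidth $W$. The coupling $B$ is proportional to the density of states. Hence even for a wide band it takes all values between $\infty$ and $0$ as the energy crosses the edge. The matrix size $N$ may be sent to infinity before $W$.

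The closest rigorous results known to us are the following. Johansson \cite{J} and Liechty and Wang \cite{LW} found the limiting statistics of the MNS ensemble. Erd\H os and Knowles \cite{EK} computed mesoscopic fluctuations inside the band for wide bands, including the inverse-square profile; this is the weak coupling end. Sodin \cite{S} and Liu and Zou \cite{LZ1,LZ2} described the edge of band matrices, including power-law ones, by series over diagrams. Here we obtain closed formulas for the density of states and for the fluctuations.

The proof has three steps. First we compare high moments, as in \cite{Sos}, with those of the MNS ensemble when $N$ is not much larger than $W^{3/2}$. A physical counterpart of this step is the decoupling of vortices in the double scaling limit of matrix quantum mechanics \cite{GK,BK}. Then we show that every connected diagram is essentially monotone in $N$, and use this to remove the upper bound on $N$. Finally, a positivity property of level number covariances takes us from moments to arbitrary smooth windows.

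Section~\ref{sec_result} contains the model and the theorem, and Section~\ref{sec_diag} introduces the diagrams. The three steps occupy Sections~\ref{sec_moments}, \ref{sec_limit} and \ref{sec_var}. Section~\ref{sec_virial} compares the result with the virial expansion, and Section~\ref{sec_concl} discusses what remains open. Two calculations are placed in the appendices.

\section{The model and the main result}\label{sec_result}

Let $H$ be a centred Gaussian Hermitian $N\times N$ matrix with $\av{H_{jk}H_{lm}}=\delta_{jm}\delta_{kl}S(j-k)$, where
\begin{equation}\label{S}
S(r)=\sum_{n\in\mathbb Z}c_W(r+nN)=\frac1N\sum_{m\in\mathbb Z}q^{|m|}e^{2\pi imr/N},
\quad c_W(r)=\frac{W/\pi}{W^2+r^2},
\end{equation}
and $q=e^{-2\pi W/N}$. The function $S(r)$ is proportional to $[1+\sin^2(\pi r/N)/\sinh^2(\pi W/N)]^{-1}$, so this is the standard periodic critical ensemble \cite{ME}. It is normalized so that the band is $[-2,2]$. For the eigenvalues $E_a$ of $H$ we put
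\[
x_a=2\pi W(E_a-2),\qquad \cN[f]=\sum_a f(x_a),\qquad L=\frac{N}{(2\pi W)^{3/2}} .
\]
We also define, with $z=e^{-x}$,
\begin{equation}\label{rho}
\rho(x)=\int_{-\infty}^\infty\frac{dp}{2\pi}\,\frac1{1+e^{p^2+x}}=-\frac{\Li_{1/2}(-z)}{2\sqrt\pi},
\qquad
\chi(x)=-\frac{\rho'(x)}{\rho(x)}=\frac{\Li_{-1/2}(-z)}{\Li_{1/2}(-z)} .
\end{equation}

\begin{theorem}\label{main}
Let $W\to\infty$ and $L\to\infty$, at arbitrary relative speeds. For every real, continuously differentiable, compactly supported function $f$,
\begin{equation}\label{thm}
\frac{\av{\cN[f]}}{L}\to\int f\rho\,dx,\qquad
\frac{\Var\cN[f]}{L}\to\int f^2\chi\rho\,dx .
\end{equation}
Moreover, $(\cN[f]-\av{\cN[f]})/\sqrt L$ converges in distribution to a centred Gaussian variable with variance $\int f^2\chi\rho\,dx$.
\end{theorem}

Since $N$ has no upper bound, Eq.~\eqref{thm} remains true if one first takes the upper or lower limit as $N\to\infty$ and then lets $W\to\infty$. As the support of $f\not\equiv0$ shrinks to a point $x$, the limit of $\Var\cN[f]/\av{\cN[f^2]}$ tends to $\chi(x)$. This is the sense in which $\chi$ is the level compressibility.

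The density $\rho$ interpolates between the semicircle edge $\sqrt{-x}/\pi$ and the exponential tail $e^{-x}/(2\sqrt\pi)$. The compressibility increases from $0$ to $1$ between these two limits.

\section{Diagrams and their cores}\label{sec_diag}

Put $M_k=\Tr(H/2)^k$. We call a sequence of degrees $k_1,\dots,k_m$, depending on $W$, \emph{admissible} if $m$ is fixed and
\[
\frac{k_i}{4\pi W}\to t_i>0,\qquad t_1+\dots+t_m<\tau .
\]
The absolute constant $\tau\le1/4$ is chosen in Section~\ref{sec_moments}. We write $K=\sum k_i$. Constants $C$ and $c$ may depend on $m$ and the $t_i$, while $C_0$ and $C_1$ are absolute. All estimates are for large $W$.

By Wick's theorem,
\begin{equation}\label{wick}
\Big\langle\prod_iM_{k_i}\Big\rangle=\sum_\Gamma w(\Gamma),\qquad
w(\Gamma)=2^{-K}\sum_{j}\ \prod_{\text{edges }vv'}S(j_v-j_{v'}) .
\end{equation}
Here $\Gamma$ is a pairing of the sides of $m$ oriented polygons with $k_1,\dots,k_m$ numbered sides. Gluing the paired sides produces a graph with $K/2$ edges, and $j$ assigns a site of $\mathbb Z_N$ to each vertex. The joint cumulant of the $M_{k_i}$ is the sum over connected $\Gamma$. All terms are positive. If $K$ is odd the sum is empty.

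Repeatedly removing the vertices of degree one leaves the \emph{core} of $\Gamma$. Each removal deletes two adjacent sides of a polygon that are glued together. Let $l_i$ be the number of surviving sides of the $i$th polygon. The removed edges form trees, and summation over their labels gives a factor $s_0=\sum_{r\in\mathbb Z_N}S(r)=\coth\pi W$ for each edge.

We use the standard encoding of these trees. Going round a polygon with $l\ge1$, write $+$ for a surviving side or a side leading away from the core, and $-$ for a side leading back. This gives a word of $k$ letters with sum $l$. Every such word occurs exactly once, and the trees are recovered by cyclically cancelling adjacent pairs $+-$. If $l=0$, the polygon is glued into a tree with $k/2+1$ vertices. We then mark one vertex to play the role of the core and divide the weight by $k/2+1$.

It follows that, given the core, the words are uniformly distributed under the weights $w$. It also follows that the diagrams with given $l_1,\dots,l_m$ have total weight
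\begin{equation}\label{core}
R(l_1,\dots,l_m)\prod_i p_{k_i}(l_i)\,s_0^{(k_i-l_i)/2}\prod_{i:\,l_i=0}\frac{1}{k_i/2+1} .
\end{equation}
The factor $R$ does not depend on the $k_i$, and $p_k(l)$ is the probability that a simple random walk is at $l$ after $k$ steps.

We call a core \emph{large} if some $l_i$ exceeds $W^{0.55}$. For $0\le l\le k$ with $l\equiv k\pmod 2$, the elementary binomial bounds are $p_k(l)\le e^{-l^2/2k}$ and $p_{3k}(l)\ge(3k+1)^{-1}e^{-l^2/3k}$. Comparing Eq.~\eqref{core} with the same expression for the degrees $3k_i$, we obtain
\begin{equation}\label{large}
\sum_{\Gamma\text{ with large core}}w(\Gamma)\le CW^m e^{-cW^{0.1}}\Big\langle\prod_iM_{3k_i}\Big\rangle .
\end{equation}

\section{Moments in a sample of moderate size}\label{sec_moments}

We call $N$ \emph{moderate} if $W^{3/2}\le N\le2W^{3/2}\ln W$. This is assumed throughout the present section.

\subsection{The solvable ensemble}

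In the MNS ensemble, $H$ and a unitary matrix $U$ have a joint density proportional to
\[
\exp\Big(-\frac{N}{2(1-q^2)}\Tr\big[(1+q^2)H^2-2qHUHU^\dagger\big]\Big)
\]
with respect to the Lebesgue and Haar measures. We denote its averages by $\av{\cdot}_0$. Write the eigenvalues of $U$ as $e^{2\pi iy_j/N}$ with $0\le y_1<\dots<y_N<N$. In the eigenbasis of $U$, and conditionally on $U$, the matrix $H$ is Gaussian with variances $S(y_j-y_k)$. Thus it is our ensemble with the sites displaced by $u_j=y_j-j$.

Let $|r|$ denote the distance from $r$ to $N\mathbb Z$. We call the displacement \emph{rigid} if
\begin{equation}\label{rigid}
|u_j-u_k|\le C_0\ln W\,\big(1+|j-k|/W\big)^{1/2}\quad\text{for all }j,k .
\end{equation}
The following facts are derived in Appendix~\ref{appA}.

\begin{lemma}\label{mns}
Let $N$ be moderate and $k_i/(4\pi W)\to t_i>0$.

(a) If $\sum t_i<1$, then $\av{\prod_i|M_{k_i}|}_0\le CL^m$.

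(b) If $L\to\infty$ and $t_1,t_2<1/2$, then
\begin{align}
\av{M_{k_1}}_0/L&=\big(1+(-1)^{k_1}\big)\int e^{t_1x}\rho\,dx+o(1),\label{m1}\\
\Cov_0(M_{k_1},M_{k_2})/L&=\big(1+(-1)^{k_1+k_2}\big)\int e^{(t_1+t_2)x}\chi\rho\,dx+o(1).\label{m2}
\end{align}

(c) For a suitable $C_0$ the displacement is rigid with probability at least $1-W^{-10}$.
\end{lemma}

\subsection{Rigid displacements do not change the moments}

\begin{proposition}\label{compare}
There is an absolute $\tau>0$ such that, for moderate $N$ and admissible degrees,
\[
\Big|\Big\langle\prod_iM_{k_i}\Big\rangle-\Big\langle\prod_iM_{k_i}\Big\rangle_0\Big|\le W^{-1/100}.
\]
The diagrams with a large core have total weight at most $W^{-10}$.
\end{proposition}

\begin{proof}
Differentiating the first series in Eq.~\eqref{S} gives
\begin{equation}\label{logS}
|(\ln S)'(r)|\le\frac{C}{W+|r|},\qquad |(\ln S)''(r)|\le\frac{C}{(W+|r|)^2},
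\end{equation}
with absolute constants. Fix a rigid displacement $u$. To an edge $e$ whose ends carry the labels $j,k$ we assign
\[
\xi_e=(\ln S)'(j-k)\,(u_j-u_k).
\]
By Eqs.~\eqref{rigid} and \eqref{logS}, $\xi_e=O(\ln W/W)$, and the displacement changes the logarithm of the edge weight by $\xi_e+O(\ln^2W/W^2)$. There are at most $2\pi\tau W$ edges. Therefore each labelled diagram is multiplied by
\begin{equation}\label{X}
\exp\big(X+O(\ln^2W/W)\big),\qquad X=\sum_e\xi_e,\qquad |X|\le C_1\tau\ln W .
\end{equation}
We choose $\tau=\min\{1/4,\,1/(200C_1)\}$.

Let $Z$ be the moment \eqref{wick} and $Z(u)$ the moment with displaced sites. Eq.~\eqref{X} gives $Z\le2W^{C_1\tau}Z(u)$. Averaging over rigid $u$ and using Lemma~\ref{mns}(a,c), we get $Z\le CW^{C_1\tau}L^m$. The same argument bounds the moment with degrees $3k_i$ by a power of $W$. The statement about large cores now follows from Eq.~\eqref{large}.

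The uniform bound on $X$ is far from the typical value, because the contributions of different edges nearly cancel. Write $[F]$ for the sum of $F$ over labelled diagrams with the undisplaced weights, so that $[1]=Z$. Appendix~\ref{appB} shows that
\begin{equation}\label{X2}
[X^2]\le C\ln^2W\,\big(W^{-1/20}Z+W^{-10}\big).
\end{equation}
Using $|e^X-1|\le|X|e^{|X|}$ and the Cauchy--Schwarz inequality, we find
\[
|Z(u)-Z|\le CW^{2C_1\tau-1/40}(\ln W)^{m+1}=o(W^{-1/100}),
\]
uniformly over rigid $u$. The non-rigid displacements contribute at most $W^{-5}\av{\prod_iM_{k_i}^2}_0^{1/2}\le CW^{-5}L^m$ to the MNS moment. This completes the proof.
\end{proof}

Since $L\le\ln W$, the cumulants of the two ensembles also differ by $o(1)$. In particular, Eqs.~\eqref{m1} and \eqref{m2} hold for our ensemble when $N$ is moderate, $L\to\infty$ and the degrees are admissible.

\section{Thermodynamic limit}\label{sec_limit}

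The comparison of the previous section is restricted to moderate $N$. We remove this restriction by an inequality that holds diagram by diagram.

For a connected graph $\Gamma$ with vertex set $V$, define the continuum weight per unit length,
\[
I_N(\Gamma)=\frac1N\int_{(\mathbb R/N\mathbb Z)^V}\ \prod_{\text{edges }vv'}S(y_v-y_{v'})\,dy .
\]
Here $W$ is held fixed as $N$ varies.

\begin{lemma}\label{mono}
If $N\ge N_0$, then $\;2I_{2N_0}(\Gamma)-I_{N_0}(\Gamma)\le I_N(\Gamma)\le I_{N_0}(\Gamma)$.
\end{lemma}

\begin{proof}
Choose a spanning tree and let $d$ be the number of remaining edges. Insert the first series of Eq.~\eqref{S} and unfold the increment $r_e$ along each tree edge to the real line. The increment along a remaining edge $e$ is a signed sum $\lambda_e(r)$ of tree increments. Hence
\[
I_N(\Gamma)=\sum_{n\in\mathbb Z^d}\varphi(Nn),\qquad
\varphi(v)=\int\prod_{e\in\text{tree}}c_W(r_e)\,dr_e\prod_{e\notin\text{tree}}c_W(\lambda_e(r)+v_e).
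\]
The function $\varphi$ is the probability density of the vector $(r_e-\lambda_e(r))_{e\notin\text{tree}}$ when all the $r_e$ are independent Cauchy variables. A Cauchy law is a mixture of centred Gaussian laws. So $\varphi$ is a mixture of centred non-degenerate Gaussian densities, and it is non-increasing along each ray from the origin. Consequently $\varphi(0)\le I_N\le I_{N_0}$.

Every $n\ne0$ is uniquely of the form $jn_0$, with $j\ge1$ and $n_0$ a primitive lattice vector. For each $n_0$ the terms with even $j$ make up at most half of $\sum_j\varphi(jN_0n_0)$. Thus
\[
I_{2N_0}-\varphi(0)\le\tfrac12\big(I_{N_0}-\varphi(0)\big),
\]
that is, $2I_{2N_0}-I_{N_0}\le\varphi(0)$.
\end{proof}

Let $\kappa_N$ be the joint cumulant of $M_{k_1},\dots,M_{k_m}$ at size $N$, divided by $L$.

\begin{proposition}\label{limit}
For admissible degrees, $0\le\kappa_N\le C$ uniformly in $N\ge W^{3/2}$. If $L\to\infty$ at any speed, then Eqs.~\eqref{m1} and \eqref{m2} hold for the ensemble \eqref{S}.
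\end{proposition}

\begin{proof}
Trees integrate to one in $I_N$, so $I_N(\Gamma)$ depends only on the core. In the lattice weight they contribute $1+O(We^{-2\pi W})$. Since $|(\ln S)'|\le1/W$, rounding the positions of the core vertices to integers changes each edge factor by at most $e^{\pm1/W}$. Therefore, for all $N$,
\begin{equation}\label{round}
\frac{w_N(\Gamma)}N=2^{-K}I_N(\Gamma)\,e^{O(\varepsilon(\Gamma))},\qquad
\varepsilon(\Gamma)=\frac{1+\sum_i l_i}{W}\le C .
\end{equation}

Take $N_1=\lceil W^{3/2}\rceil$. Eq.~\eqref{round} and Lemma~\ref{mono} give $\kappa_N\le C\kappa_{N_1}$ for $N\ge N_1$. A sum over connected diagrams does not exceed the sum over all diagrams. So $\kappa_{N_1}\le C$ by Proposition~\ref{compare} and Lemma~\ref{mns}(a).

Now let $L\to\infty$ and put $N_0=\min\{N,\lfloor W^{3/2}\ln W\rfloor\}$. Both $N_0$ and $2N_0$ are moderate, and their values of $L$ tend to infinity. For any $N'\ge N_0$, Eq.~\eqref{round} and Lemma~\ref{mono} show that replacing the lattice weights in $\kappa_{N'}$ by continuum weights causes an error of at most
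\[
C\sum_\Gamma\varepsilon(\Gamma)\,w_{N_0}(\Gamma)\le CW^{-0.45}(\ln W)^m+CW^{-10}=o(1).
\]
Here we used both parts of Proposition~\ref{compare}. Summing Lemma~\ref{mono} over connected diagrams, we conclude that
\[
2\kappa_{2N_0}-\kappa_{N_0}-o(1)\le\kappa_N\le\kappa_{N_0}+o(1).
\]
For $m=1,2$ both $\kappa_{N_0}$ and $\kappa_{2N_0}$ are given by Eqs.~\eqref{m1} and \eqref{m2}. Hence so is $\kappa_N$.
\end{proof}

\section{Level number variance}\label{sec_var}

Proposition~\ref{limit} concerns test functions close to $e^{tx}$ with small $t$. Approximating a narrow window by such functions requires large cancellations, so an additional argument is needed to control the variance.

\subsection{Positivity of the covariance}

Let $\mathcal C(E,E')$ be the covariance of the numbers of levels above $E$ and above $E'$. For $C^1$ functions $F,G$ whose derivatives grow at most polynomially,
\begin{equation}\label{cov}
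\Cov\big(\Tr F(H),\Tr G(H)\big)=\iint F'(E)\,G'(E')\,\mathcal C(E,E')\,dE\,dE' .
\end{equation}

\begin{lemma}\label{pos}
For all $N$ and $W$, $\mathcal C(E,E')\ge0$ almost everywhere.
\end{lemma}

\begin{proof}
We adapt the interpolation argument used for the association of Gaussian variables \cite{P}. Let $F',G'$ be smooth, non-negative and compactly supported. Put $H_\theta=\theta H+\sqrt{1-\theta^2}\,\tilde H$, where $\tilde H$ is an independent copy of $H$. Gaussian integration by parts expresses the covariance \eqref{cov} as
\[
\int_0^1d\theta\,\Big\langle\sum_{j,k}S(j-k)\,F'(H)_{jk}\,G'(H_\theta)_{kj}\Big\rangle .
\]
Let $\Omega=\mathrm{diag}(e^{2\pi ij/N})$. By the second series in Eq.~\eqref{S}, the sum equals
\[
\frac1N\sum_mq^{|m|}\Tr\big[\Omega^mF'(H)\Omega^{-m}\,G'(H_\theta)\big].
\]
Each term is the trace of a product of two positive semidefinite matrices, and is therefore non-negative.
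\end{proof}

\subsection{Proof of Theorem~\ref{main}}

To separate the two band edges we use, for even $k$,
\[
h_k(E)=\omega(E)\,(E/2)^k\ge0,\qquad\omega(E)=\frac{(2+E)^2}{16},\qquad
G_k(E)=2\pi W\int_0^Eh_k .
\]
Explicitly, with $(\beta_0,\beta_1,\beta_2)=(\frac14,\frac12,\frac14)$,
\[
\Tr h_k(H)=\sum_j\beta_jM_{k+j},\qquad
\Tr G_k(H)=\sum_j\frac{4\pi W\beta_j}{k+1+j}\,M_{k+1+j}.
\]
Note that $\sum\beta_j=1$ and $\sum(-1)^j\beta_j=0$.

Consider the positive measures
\[
\mu_1=\frac1L\Big\langle\sum_a\delta_{E_a}\Big\rangle,\qquad
d\mu_2=\frac{(2\pi W)^2}{L}\,\mathcal C(E,E')\,dE\,dE' .
\]
Let $k/(4\pi W)\to t$ and $k'/(4\pi W)\to t'$, with $t,t'\in(0,\tau/2)$. Proposition~\ref{limit}, Eq.~\eqref{cov} and the identity $\chi\rho=-\rho'$ give
\begin{align}
\int h_k\,d\mu_1&\to\int e^{tx}\rho(x)\,dx,\label{lap1}\\
\iint h_k\otimes h_{k'}\,d\mu_2&\to\frac1{tt'}\int e^{(t+t')x}\chi\rho\,dx
=\iint e^{tx+t'x'}\rho\big(\max\{x,x'\}\big)\,dx\,dx'.\label{lap2}
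\end{align}
Proposition~\ref{limit} also shows that these integrals remain bounded if the factors $\omega$ are omitted.

In the variable $y=4\pi W\ln|E/2|$ we have $h_k=\omega\,e^{ky/4\pi W}$. So the left sides of Eqs.~\eqref{lap1} and \eqref{lap2} are Laplace transforms of positive measures, namely the images of $\omega\mu_1$ and $(\omega\otimes\omega)\mu_2$. They are evaluated on a grid whose mesh tends to zero. Being convex, the transforms converge on the whole open range of $t,t'$. By the continuity theorem for Laplace transforms, the image measures multiplied by $e^{ty}$, respectively $e^{ty+t'y'}$, converge weakly as finite measures.

If $\phi$ is continuous and compactly supported, then
\[
\big|\phi\big(2\pi W(E-2)\big)-\omega(E)\phi(y)\big|\le o(1)\,(E/2)^k
\]
uniformly in $E$. Indeed, on bounded sets of $y$ we have $y-x\to0$ and $\omega\to1$ near $E=2$, while $\omega\to0$ near $E=-2$. It follows that Eqs.~\eqref{lap1} and \eqref{lap2} remain true, with the last form of the limit, when any of the factors $h_k$ and the corresponding $e^{tx}$ are replaced by $\phi(x)$.

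Taking $\phi=f$ proves the first part of Eq.~\eqref{thm}. Taking $\phi=f'$ in both factors gives
\[
\frac{\Var\cN[f]}L\to\iint f'(x)f'(x')\rho\big(\max\{x,x'\}\big)\,dx\,dx'=\int f^2\chi\rho\,dx .
\]
Replacing only one factor gives $\Cov(\cN[f],\Tr G_k(H))/L\to\int f\,t^{-1}e^{tx}\chi\rho\,dx$.

It remains to prove the Gaussian limit. Let $Y=(\cN[f]-\av{\cN[f]})/\sqrt L$, and fix $m\ge3$. The functions $e^{tx}$ with $0<t<\tau/m$ span a dense subspace of $L^2(\chi\rho\,dx)$, by uniqueness of the Laplace transform. Choose a finite sum $g=\sum_i\alpha_it_i^{-1}e^{t_ix}$ of this kind with $\|f-g\|<1/m$ in that space. Let $Y_m$ be the centred variable $L^{-1/2}\sum_i\alpha_i\Tr G_{k_i}(H)$, where $k_i/(4\pi W)\to t_i$.

The covariance limits just obtained show that $\av{(Y-Y_m)^2}\to\|f-g\|^2$ and $\av{Y_m^2}\to\|g\|^2$. By Proposition~\ref{limit}, the cumulant of $Y_m$ of order $j$ is $O(L^{1-j/2})$ for $3\le j\le m$. Let $m\to\infty$ sufficiently slowly. Then $Y-Y_m\to0$ in mean square, and every moment of $Y_m$ converges to that of a Gaussian variable with variance $\|f\|^2$. This proves the theorem. \qed

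\section{Comparison with the virial expansion}\label{sec_virial}

In Ref.~\cite{O} the coupling matrix of the $\sigma$-model is identified with $g_{jk}=\pi^2\nu^2\av{|H_{jk}|^2}/2$, where $\nu$ is the density of states per site. For the ensemble \eqref{S} at distances $W\ll|j-k|$, Eq.~\eqref{sigma} then gives $B^2=4\pi W\nu^2$. By Theorem~\ref{main}, $\nu=\rho/\sqrt{2\pi W}$ to leading order in the band tail. Hence $B=\sqrt2\,\rho$, and $W$ drops out:
\begin{equation}\label{param}
B=-\frac{\Li_{1/2}(-z)}{\sqrt{2\pi}},\qquad \chi=\frac{\Li_{-1/2}(-z)}{\Li_{1/2}(-z)},\qquad 0<z<\infty .
\end{equation}
As $z$ increases, $B$ increases from $0$ to $\infty$. Thus Eq.~\eqref{param} gives $\chi$ at every point of the critical line, with no adjustable parameter.

By the inverse function theorem $\chi$ is analytic at $B=0$. Its convergent expansion begins with
\begin{equation}\label{series}
\chi=1-\sqrt\pi\,B+2\pi\Big(\frac2{\sqrt3}-1\Big)B^2+O(B^3).
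\end{equation}
The first correction is the integral of $-e^{-s^2/B^2}$, as Eq.~\eqref{oss} requires. It also equals $-d_1$, in agreement with the relation $\chi+d_1=1$ proposed in Ref.~\cite{BG}.

In the notation of Ref.~\cite{KYC}, $B=\sqrt{2\pi}\,b$ to the required order. Eq.~\eqref{series} becomes
\[
\chi=1-\sqrt2\,\pi b+\Big(\frac8{\sqrt3}-4\Big)(\pi b)^2+\dots ,
\]
which is the result found there for almost diagonal matrices on a lattice (Eq.~(55) of the corrected version). At the band centre of the MNS ensemble one has instead $z=e^{2\pi b}-1$, and so $B=\sqrt{2\pi}\,b\,[1-(\sqrt2-1)\pi b+\dots]$. Inserting this in Eq.~\eqref{series} produces exactly the discrepancy $(2-\sqrt2)(\pi b)^2$ reported in Ref.~\cite{KYC}. It is therefore due to the different densities of states of the two ensembles.

In the opposite limit Eq.~\eqref{param} gives $\chi\simeq1/(\pi B)^2$. With the band centre value $\nu=1/\pi$ this is the known weak coupling result $1/(4\pi W)$ \cite{ME}.

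\section{Conclusions}\label{sec_concl}

In the band tail of the unitary critical ensemble, and in the limit of large bandwidth, the density of states and the level number fluctuations are those of an ideal Fermi gas. This holds at every effective coupling and for arbitrarily large samples. The resulting function $\chi(B)$ contains both the known virial coefficients and the known weak coupling asymptotics.

These agreements concern calculations made at the band centre, at fixed bandwidth or in the $\sigma$-model. They suggest a stronger statement: in all these models Eq.~\eqref{param} should be exact, and the two-level correlation function should be
\[
R_2(s)=\delta(s)+1-\Big[\int\frac{dp}{2\pi\rho}\,\frac{\cos(ps/\rho)}{1+e^{p^2}/z}\Big]^2,\qquad\rho=B/\sqrt2 .
\]
For $z\to0$ this reduces to Eq.~\eqref{oss}. We have not proved this stronger statement. Our argument relies on the positivity of the diagrams and on moments of order $W$, which resolve energies of order $1/W$ near the edge but not individual levels in a large sample.

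\appendix

\section{Calculations in the MNS ensemble}\label{appA}

Here we prove Lemma~\ref{mns}. Let $A$ be a random $N$-element subset of $\{0,1,2,\dots\}$, with probability proportional to $\prod_{a\in A}q^a$. Both spectra of the MNS ensemble are mixtures over $A$ of determinantal processes with projection kernels \cite{MNS}.

For the numbers $\sqrt N E_j$ the projection is onto the oscillator functions $\phi_a$, $a\in A$, with $\phi_0\propto e^{-x^2/4}$; see \cite[Proposition 1]{LW}. For the sites $y_j$ it is onto the plane waves $e^{2\pi iay/N}$, $a\in A$. The latter statement follows by integrating over $H$ and using the Cauchy determinant. With $\zeta_j=e^{2\pi iy_j/N}$,
\[
\prod_{j<k}\frac{|\zeta_j-\zeta_k|^2}{|1-q\zeta_j\bar\zeta_k|^2}\propto\det\Big[\frac1{1-q\zeta_j\bar\zeta_k}\Big]
=\sum_A\Big(\prod_{a\in A}q^a\Big)\big|\det[\zeta_j^a]_{a\in A}\big|^2 .
\]

Put
\[
T=\frac N{2\pi W}=L\sqrt{2\pi W},\qquad\epsilon_a=\frac{a-N}T,\qquad n(\epsilon)=\frac1{1+e^\epsilon}.
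\]
The set $A$ is obtained by occupying the levels $a$ independently with probabilities $n(\epsilon_a)$ and conditioning on the total being $N$. Before conditioning, the total has mean $N+O(1)$ and variance asymptotic to $T\to\infty$. We use two consequences of the local central limit theorem for Bernoulli sums. The conditioning event has probability at least $c/\sqrt T$. Moreover, any prescribed occupation of a fixed number of levels has $1+o(1)$ times its unconditioned probability, uniformly in the levels. We also use the standard fact that the conditioned occupation numbers are pairwise negatively correlated.

\paragraph{Matrix elements.} In the oscillator basis, multiplication by $\sqrt NE$ is the sum of the creation and annihilation operators. Write $F^{(k)}$ for the matrix of $(E/2)^k$. For even $k$,
\begin{equation}\label{path}
F^{(k)}_{aa}=p_k(0)\,\mathbb E\prod_{i=1}^k\Big(\frac{(a+\max\{\gamma_{i-1},\gamma_i\})_+}{N}\Big)^{1/2},
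\end{equation}
where $\gamma$ is a simple random walk bridge of length $k$ starting at $0$.

Let $D=\max_i|\gamma_i|$ and $t_k=k/(4\pi W)$. The reflection principle gives $\mathbb P(D\ge d)\le2e^{-d^2/k}$. Since $v\le e^{v-1}$, the product in Eq.~\eqref{path} is at most $\exp[t_k(\epsilon_a+D/T)]$. As $T\ge c\sqrt k$, we get
\begin{equation}\label{diag}
F^{(k)}_{aa}\le CW^{-1/2}e^{t_k\epsilon_a}.
\end{equation}
If $L\to\infty$, then $D/T\to0$ in probability, and the product tends to $e^{t\epsilon}$ when $\epsilon_a\to\epsilon$ and $t_k\to t$. The above bound makes this convergence uniformly integrable. We also have $Tp_k(0)/L\to2/\sqrt{4\pi t}$.

\paragraph{Proof of (a).} For odd $k$ we have $|M_k|\le(M_{k-1}+M_{k+1})/2$, so we may assume that all degrees are even. Given $A$, Hadamard's inequality bounds each correlation function by the product of the one-point functions. Hence the conditional moment is at most a sum, over partitions of $\{1,\dots,m\}$, of products of factors $\sum_{a\in A}F^{(k)}_{aa}$, where $k$ is the total degree of a block. Average over $A$, grouping equal levels together, and use Eq.~\eqref{diag}. Each group contributes at most
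\[
CW^{-1/2}\sum_an(\epsilon_a)e^{t\epsilon_a}\le CT/\sqrt W\le CL,
\]
because its total exponent $t$ stays in a compact subset of $(0,1)$.

\paragraph{Proof of (b).} The cases with an odd total degree vanish by the symmetry $H\to-H$. For even $k_1$, dominated convergence gives
\[
\frac1L\sum_a\mathbb P(a\in A)\,F^{(k_1)}_{aa}\to\frac2{\sqrt{4\pi t_1}}\int n(\epsilon)e^{t_1\epsilon}d\epsilon=2\int e^{t_1x}\rho\,dx .
\]
The last equality follows from Eq.~\eqref{rho} on substituting $\epsilon=p^2+x$.

The covariance is the sum of two terms. One is the covariance of the conditional means $\sum_{a\in A}F^{(k_i)}_{aa}$. By negative correlation and Eq.~\eqref{diag}, each of these has variance at most $CT/W=o(L)$. The other term is the averaged conditional covariance,
\[
\sum_{a\ne a'}\mathbb P(a\in A,\ a'\notin A)\,F^{(k_1)}_{aa'}F^{(k_2)}_{a'a}.
\]
The sum over $a'$ is given by Eq.~\eqref{path} with $k=k_1+k_2$, with the additional factor
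\[
(1+o(1))\,n(\epsilon_a)\big[1-n(\epsilon_a+\gamma_{k_1}/T)\big]\mathbf 1_{\gamma_{k_1}\ne0}
\]
inside the expectation. Now $\gamma_{k_1}/T\to0$ in probability and $\mathbb P(\gamma_{k_1}=0)\to0$. With $t=t_1+t_2$, the covariance divided by $L$ therefore tends to
\[
\frac2{\sqrt{4\pi t}}\int n(1-n)\,e^{t\epsilon}d\epsilon=-2\int e^{tx}\rho'\,dx=2\int e^{tx}\chi\rho\,dx .
\]

\paragraph{Proof of (c).} Let $A_0=\{0,\dots,N-1\}$. Before conditioning, $|A\triangle A_0|$ is a sum of independent Bernoulli variables with mean at most $2T+1$. Hence $|A\triangle A_0|\le10T$ except with probability $C\sqrt Te^{-cT}$.

Fix such an $A$ and an arc $I$ of length $|I|$. The number of sites in $I$ is distributed as a sum of independent Bernoulli variables \cite{HKPV}. Its mean is $|I|$, and its variance is
\[
\sum_{d\in\mathbb Z}|\hat I(d)|^2\,\#\{a\in A:\ a+d\notin A\},\qquad
\hat I(d)=\frac1N\int_Ie^{2\pi idy/N}dy .
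\]
The cardinality is at most $\min\{|d|,N\}+|A\triangle A_0|$. Also $|\hat I(d)|\le1/(\pi|d|)$ and $\sum_d|\hat I(d)|^2=|I|/N$. So the variance is at most $C(\ln W+|I|/W)$.

Apply Bernstein's inequality and a union bound over the at most $W^4$ arcs with integer endpoints. Outside an event of probability $W^{-11}$, the number of sites in every arc differs from $|I|$ by at most $C\ln W\,(1+|I|/W)^{1/2}$. The arc from $y_j$ to $y_{j+r}$, with one endpoint included, contains $r$ sites and has length $r+u_{j+r}-u_j$. This gives Eq.~\eqref{rigid}. All constants in this paragraph and the two preceding ones are absolute. \qed

\section{Cancellation between the edges of a diagram}\label{appB}

Here we prove Eq.~\eqref{X2}. Since $|X|\le C\ln W$, the diagrams with a large core contribute at most $CW^{-10}\ln^2W$. Fix a core that is not large, and normalize the weights of the labelled diagrams with this core to a probability measure. It suffices to show that $\mathbb EX^2\le CW^{-1/20}\ln^2W$.

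Write $X=\frac12\sum_i\xi_i$, where $i$ runs over the $K$ sides of the polygons and $\xi_i$ is the quantity assigned to the corresponding edge. Put $J=\lfloor W^{0.1}\rfloor$ and $\Lambda=\lfloor W^{0.4}\rfloor$. The \emph{window} of a side $i$ consists of $i$ and the $\Lambda$ sides on either side of it. Call $i$ \emph{deep} if both of the following hold after cancelling pairs $+-$:
\begin{itemize}
\item the $\Lambda$ letters following $i$ retain at least $J+1$ minuses;
\item the $\Lambda$ letters preceding $i$ retain at least $J+1$ pluses.
\end{itemize}

For independent fair signs this fails with probability $O(J/\sqrt\Lambda)$, by the reflection principle. Our word is uniform among the words with a given sum, which is at most $W^{0.55}$. When the letters of the window are revealed one by one, each has conditional bias $O(W^{0.55}/W)$. Hence the window can be coupled to fair signs with an error $O(\Lambda W^{-0.45})$. Altogether, a given side fails to be deep with probability $O(W^{-1/20})$.

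Fix a diagram in which $i$ is deep, and a side $i'$ outside the window of $i$. The edge of $i$ is enclosed by $J$ nested matched pairs lying in the window. These are tree edges, and each of them separates the edge of $i$ from the edge of $i'$. Condition on the labels outside the tree that hangs from the outermost of these edges. Condition also on the increments of the labels along all other edges of that tree. Then $\xi_{i'}$ is fixed, and the $J$ remaining increments are independent with law $S/s_0$. Both ends of the edge of $i$ are shifted by their sum, whose law we denote by $P$. The conditional mean of $\xi_i$ thus has the form
\begin{equation}\label{cond}
(\ln S)'(j-k)\,(\bar u_j-\bar u_k),\qquad\bar u_j=\sum_{r\in\mathbb Z_N}P(r)\,u_{j+r}.
\end{equation}

By Eq.~\eqref{S}, the discrete Fourier coefficients of $S/s_0$ are $q^{|m|}+O(e^{-\pi W})$ for $|m|\le N/2$. Hence $P=\tilde S+O(Je^{-\pi W})$ uniformly, where $\tilde S$ is the profile \eqref{S} with $W$ replaced by $JW$. Using $|\tilde S'|\le\tilde S/(JW)$ and Eq.~\eqref{rigid}, we obtain
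\begin{align*}
|\bar u_{j+1}-\bar u_j|&=\Big|\sum_r\big(P(r-1)-P(r)\big)(u_{j+r}-u_j)\Big|\\
&\le\frac{C\ln W}{JW}\sum_{r\in\mathbb Z}c_{JW}(r)\Big(1+\frac{|r|}W\Big)^{1/2}+O(e^{-W})\le\frac{C\ln W}{\sqrt J\,W}.
\end{align*}
By Eq.~\eqref{logS}, $|r|\,|(\ln S)'(r)|\le C$. So the expression \eqref{cond} is also $O(\ln W/(\sqrt JW))$.

Each $\xi_i$ is $O(\ln W/W)$, and there are $O(W^2)$ pairs of sides. We split them into the cases where $i$ is not deep, where $i'$ lies in the window of $i$, and the rest. This gives
\[
\mathbb EX^2\le C\ln^2W\,\big(W^{-1/20}+\Lambda/W+J^{-1/2}\big)\le CW^{-1/20}\ln^2W ,
\]
as required. \qed

\begin{thebibliography}{99}
\bibitem{MFD} A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E {\bf 54}, 3221 (1996).
\bibitem{ME} A. D. Mirlin and F. Evers, Phys. Rev. B {\bf 62}, 7920 (2000).
\bibitem{YK} O. Yevtushenko and V. E. Kravtsov, J. Phys. A {\bf 36}, 8265 (2003).
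\bibitem{YO} O. Yevtushenko and A. Ossipov, Supersymmetry approach to almost diagonal random matrices, arXiv:cond-mat/0701444.
\bibitem{O} A. Ossipov, Virial expansion of the non-linear sigma model in the strong coupling limit, arXiv:1206.0216.
\bibitem{MNS} M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. {\bf 73}, 1497 (1994).
\bibitem{J} K. Johansson, Probab. Theory Relat. Fields {\bf 138}, 75 (2007).
\bibitem{LW} K. Liechty and D. Wang, Asymptotics of free fermions in a quadratic well at finite temperature and the Moshe--Neuberger--Shapiro random matrix model, arXiv:1706.06653.
\bibitem{KM} V. E. Kravtsov and K. A. Muttalib, Phys. Rev. Lett. {\bf 79}, 1913 (1997).
\bibitem{KYC} V. E. Kravtsov, O. Yevtushenko and E. Cuevas, Level compressibility in a critical random matrix ensemble: the second virial coefficient, arXiv:cond-mat/0510378 (version with erratum).
\bibitem{EK} L. Erd\H os and A. Knowles, Ann. Henri Poincar\'e {\bf 16}, 709 (2015).
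\bibitem{S} S. Sodin, Ann. Math. {\bf 172}, 2223 (2010).
\bibitem{LZ1} D.-Z. Liu and G. Zou, Edge statistics for random band matrices, arXiv:2401.00492.
\bibitem{LZ2} D.-Z. Liu and G. Zou, Edge universality for inhomogeneous random matrices II: Markov chain comparison and critical statistics, arXiv:2604.20215.
\bibitem{Sos} A. Soshnikov, Commun. Math. Phys. {\bf 207}, 697 (1999).
\bibitem{GK} D. J. Gross and I. R. Klebanov, Nucl. Phys. B {\bf 354}, 459 (1991).
\bibitem{BK} D. Boulatov and V. Kazakov, Int. J. Mod. Phys. A {\bf 8}, 809 (1993).
\bibitem{P} L. D. Pitt, Ann. Probab. {\bf 10}, 496 (1982).
\bibitem{BG} E. Bogomolny and O. Giraud, Eigenfunction entropy and spectral compressibility for critical random matrix ensembles, arXiv:1011.3686.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Probab. Surv. {\bf 3}, 206 (2006).
\end{thebibliography}

\end{document}
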